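# Dynamic Resource Allocation to Prevent the First Default: An Index Policy with Bounded Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker shares a budget among $K$ companies with Markovian ratings, may not exceed it in any period, and wants no company to default. We measure a policy by the exponential rate at which the probability of no default decays. We construct a Lagrangian relaxation of this multiplicative problem and derive a fixed priority index from it. Assuming that the transition probabilities between non-default ratings and the relative funding sizes are at least some $\delta>0$, we prove that the rate of the index policy exceeds the optimal rate by at most a constant depending on $\delta$. The companies may all be different, and no indexability, global attractor or non-degeneracy condition is needed. Under the same assumption we determine the optimal rate up to a constant, and show that for indexable companies the Whittle index policy is within $\frac12\ln K+O(1)$ of it. Thus Whittle's conjecture, which is false for expected average cost, holds for this criterion. In continuous time, for $r$ copies of a fixed portfolio satisfying irreducibility and no-tie conditions, the hard budget costs an explicit multiple of $r^{1/3}$, and the index policy attains the constant.

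Keywords: Restless Bandits, Default Risk Management, Index Policies, Risk-Sensitive Control, Asymptotic Optimality.

## 1 Introduction

A public institution that supports companies in difficulty has to decide, period after period, which of them receive its limited funds. Ayesta, Erausquin, Ferreira and Jacko [3] modelled this decision as a restless bandit [21], in which each company moves between a good and a bad rating until it defaults. They minimized the expected discounted cost of defaults and obtained a closed-form index. Their budget has to hold only in expectation, so the index is not known to be optimal for an institution that can never overspend. They also observed that without discounting every company eventually defaults and all policies become equivalent, so their criterion gives no guidance to a fully patient institution.

In this paper the budget is enforced in every period, and the aim is to have no default at all. We maximize the probability that every company survives for a long time. The criterion is undiscounted, and it suits situations in which one failure is already the event to be avoided, as with a first-to-default guarantee or a series system of machines.

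For additive criteria, index policies under a hard budget have been studied at length (see [15] for a review). Whittle [21] conjectured that his index policy is asymptotically optimal as the number $K$ of arms grows. Weber and Weiss [20] proved this under a global attractor condition and showed that it is false in general. The attractor condition also appears in [19], and in [9], where a further non-degeneracy condition gives exponentially fast convergence. It can be removed by using policies that are not fixed priority rules [10]; see [11] for a recent $O(1/K)$ bound per arm. For fully heterogeneous arms, the policies of [23, 14] have a total optimality gap of order $\sqrt K$, up to logarithms. In degenerate finite-horizon problems, a large class of policies based on the relaxation loses order $\sqrt K$ [22].

The probability of no default is multiplicative across companies, so these results do not apply to it. Its maximization is a risk-sensitive control problem in the sense of [12, 2]. Index theorems for exponential utility [5] and for first hitting times [7] are known when one arm is played and the others stay frozen. The risk-aware restless bandits of [1] apply a utility to each arm separately, so that the objective is still a sum. We know of no earlier optimality theorem for restless index policies under a multiplicative objective for the whole system.

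We charge the price of funding as an additional risk of default, which splits the problem into one eigenvalue problem per company. Under a positivity assumption on transition probabilities and funding sizes, the resulting index policy has a *bounded* optimality gap for every portfolio and every budget, although the optimal rate is typically of order $K$. The relaxation itself can be off by $\frac12\ln K$, so the proof has to identify this error and show that every policy suffers it. Under the same assumption, Whittle's conjecture holds for our criterion. These are results about the decay rate of the survival probability, and they do not bound the expected cost studied in [3].

The model is described in Section 2. Section 3 defines the index and states the main results, including a counterpart in continuous time. Section 4 gives closed forms for the model of [3] and discusses savings, default costs and the scope of the criterion. All proofs are in the Appendix.

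## 2 Problem and model description

There are $K\ge1$ companies. Company $k$ has a finite set $\mathcal N_k$ of ratings and an absorbing default state. In each period it is either funded ($a_k=1$), which uses $w_k$ units of money, or not funded ($a_k=0$). From rating $i$ under action $a$, it moves to rating $j\in\mathcal N_k$ with probability $P_k^a(i,j)$, and defaults with the remaining probability. Given the actions, the companies move independently.

In discrete time we assume throughout that, for some $\delta\in(0,\frac12]$,

$$P_k^a(i,j)\ge\delta\quad\text{and}\quad \delta\le w_k\le1\qquad\text{for all }k,\ a\text{ and }i,j\in\mathcal N_k. \tag{1}$$

Default probabilities may be zero, and funding need not be helpful. The dynamics of [3] correspond to $\mathcal N_k=\{G,B\}$.

### 2.1 Optimization problem

Let $X(t)$ be the vector of ratings in period $t$. A policy $\pi$ may be randomized and may depend on the history. For a given budget $W>0$, it must satisfy

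$$\sum_k w_ka_k(t)\le W\qquad\text{in every period, on every sample path.} \tag{2}$$

Let $s_T^\pi$ be the probability that no company defaults in the first $T$ transitions, from a given $X(0)$. The *default rate* of $\pi$ and the optimal rate are

$$\Lambda^\pi=\liminf_{T\to\infty}-\frac1T\ln s_T^\pi,\qquad \Lambda^*=\inf_\pi\Lambda^\pi. \tag{3}$$

If each company has a rating in which it defaults with probability at least $\delta$ under both actions, then $\Lambda^*$ is of order $K$.

To represent unspent money, we add $\lceil W\rceil$ *dummy* companies. Each has a single rating, has $w_k=1$ and never defaults. Sums over $k$ include the dummies, but $K$ does not count them.

## 3 Dynamic index policy

For a price $\nu\in\mathbb R$, consider the single-company equation

$$e^{-\lambda_k(\nu)}h_k(i)=\max_{a\in\{0,1\}}e^{-\nu w_ka}(P_k^ah_k)(i),\qquad i\in\mathcal N_k, \tag{4}$$

with $h_k>0$. This is the optimality equation of [12]. Define the gain and the net gain of funding by

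$$g_k(i)=\ln\frac{(P_k^1h_k)(i)}{(P_k^0h_k)(i)},\qquad y_k(i)=g_k(i)-\nu w_k. \tag{5}$$

A set $S\subseteq\mathcal N_k$ is *optimal at $\nu$* if $\{y_k>0\}\subseteq S\subseteq\{y_k\ge0\}$. We also need the *twisted* transition probabilities

$$Q_k^a(i,j)=\frac{P_k^a(i,j)h_k(j)}{(P_k^ah_k)(i)}. \tag{6}$$

Let $Q_k^S$ use action 1 on $S$ and action 0 elsewhere, and let $\rho_k^S$ be its stationary distribution. The *usage* of a family $(S_k)$ is $\sum_kw_k\rho_k^{S_k}(S_k)$.

**Proposition 3.1.** *Assume (1).*

1. *Equation (4) has a solution. The number $\lambda_k(\nu)$ is unique, and $h_k$ is unique up to scale.*
2. *The function $F(\nu)=\sum_k\lambda_k(\nu)-\nu W$ attains its maximum $\Lambda^R$ over $\nu\ge0$ at some $\nu^*\le\delta^{-1}\ln(1/\delta)$, and $\Lambda^*\ge\Lambda^R$.*
3. *There is a* balanced family, *that is, a family $(S_k)$ of sets optimal at $\nu^*$ whose usage is within 1 of $W$.*

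Proof. See Appendix A. □

From now on $h_k,g_k,y_k$ and $Q_k^a$ are evaluated at $\nu^*$. We fix a balanced family and write $\rho_k=\rho_k^{S_k}$.

A *priority list* is an ordering of all pairs $(k,i)$. Its policy funds the companies in the order of their current pairs, and stops at the first one that does not fit in the budget. The list is *conforming* if the pairs with $i\in S_k$ come first. The **gain index policy** orders the pairs by decreasing

$$g_k(i)/w_k, \tag{7}$$

with ties broken so that the list is conforming. Index (7) is a multiplicative version of the Lagrangian index of [4].

Two numbers describe how hard it is to meet (2). Call company $k$ *split* if $\emptyset\ne S_k\ne\mathcal N_k$, and let $n$ be the number of split companies. These are the companies whose demand for money fluctuates. Next, put $u_k=\min_i|y_k(i)|$, and let $\ell$ be the largest number of companies whose values $u_k$ add up to at most 1. These can absorb a fluctuation cheaply. Set

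$$\Gamma=\ln\max\Big\{1,\frac{\sqrt n}{\ell+1}\Big\},\qquad\text{so that}\quad 0\le\Gamma\le\tfrac12\ln K. \tag{8}$$

**Theorem 3.2** (Bounded optimality gap)**.** *Assume (1). There is a constant $C$, depending only on $\delta$, such that the following holds for every portfolio, budget, initial state and $T\ge1$.*

1. *Every policy satisfies $\ \ln s_T^\pi\le-T(\Lambda^R+\Gamma)+C(T+K)$.*
2. *The gain index policy satisfies $\ \ln s_T^{\rm gain}\ge-T(\Lambda^R+\Gamma)-C(T+K)$.*

*In particular,*

$$|\Lambda^*-\Lambda^R-\Gamma|\le C\qquad\text{and}\qquad \Lambda^{\rm gain}-\Lambda^*\le2C.$$

Proof. See Appendix B. □

The index (7) depends on the other companies through $\nu^*$. An index in the sense of Whittle depends on the company alone. Call company $k$ *indexable* if there are numbers $\nu_{k,i}$ such that action 1 attains the maximum in (4) whenever $\nu\le\nu_{k,i}$, and action 0 attains it whenever $\nu\ge\nu_{k,i}$. Dummies have index 0. The *Whittle index policy* orders the pairs by decreasing $\nu_{k,i}$, with any fixed tie-breaking.

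**Theorem 3.3** (Whittle's conjecture for the first default)**.** *Assume (1). With $C$ depending only on $\delta$, the policy of every conforming list satisfies*

$$\Lambda^\pi\le\Lambda^R+\tfrac12\ln K+C\le\Lambda^*+\tfrac12\ln K+C.$$

*If all companies are indexable, the same bound holds for the Whittle index policy.*

Proof. See Appendix B. □

**Remark 1.** *Neither theorem asks the system to be stable under the policy. The ratings may drift away from the equilibrium of the relaxation, as they do in [20]. The proof shows that the sample paths which stay near that equilibrium already supply the stated survival probability.*

### 3.1 Continuous time

When ratings move one company at a time, the cost of the hard budget has a different order. Let $w_k=1$ and let $W$ be an integer. Replace $P_k^a$ by a rate matrix $\mathcal P_k^a$, whose row sums are minus the default rates. In place of (1), assume that for each company both actions allow the same transitions between ratings, and that these transitions form an irreducible graph. This permits ratings that move one notch at a time.

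Equations (4)–(6) become

$$\max_a(\mathcal P_k^ah_k-\nu ah_k)=-\lambda_kh_k,\qquad g_k=\frac{(\mathcal P_k^1-\mathcal P_k^0)h_k}{h_k},\qquad Q_k^a(i,j)=\mathcal P_k^a(i,j)\frac{h_k(j)}{h_k(i)}\quad(i\ne j).$$

The other definitions are unchanged. Let $v_+$ and $v_-$ be the least values of $|y_k(i)|$ over the pairs with $i\in S_k$ and $i\notin S_k$, respectively. Put $v(x)=v_+\max(x,0)+v_-\max(-x,0)$ and

$$\sigma^2=2\sum_k\sum_{i\in S_k,\,j\notin S_k}\rho_k(i)Q_k^1(i,j),\qquad E_0=\inf_{\int f^2=1}\int_{\mathbb R}\Big(\frac{\sigma^2}2f'^2+vf^2\Big)dx. \tag{9}$$

**Theorem 3.4** (Cube-root law)**.** *Fix such a portfolio. Assume that some company is split, and that $y_k(i)\neq0$ for all pairs, dummies included. For $r$ copies of the portfolio and budget $rW$, both the optimal rate and the rate of the gain index policy equal*

$$r\Lambda^R+(E_0+o(1))\,r^{1/3}\qquad(r\to\infty).$$

Proof. See Appendix C. □

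If $v_+=v_-$, then $E_0=1.018\ldots\times(\sigma^2v_+^2/2)^{1/3}$, where $-1.018\ldots$ is the first zero of the derivative of the Airy function. The same scaling is known for Brownian motion held near a curved barrier [8].

## 4 Discussion

### 4.1 The index for two ratings

Consider one company of [3]. It defaults only from $B$, with probability $d$ if unfunded and $\mu d$ if funded, where $d>0$ and $0<\mu<1$. Write $p_{ij}^a=P^a(i,j)$, and let $\eta^a$ be the positive root of

$$p_{BG}^a\eta^2+(p_{BB}^a-p_{GG}^a)\eta-p_{GB}^a=0.$$

**Proposition 4.1.** *Under (1), every company with two ratings is indexable. In the model above, if $p_{BG}^1-p_{BG}^0\ge p_{GG}^1-p_{GG}^0\ge0$ and $p_{BG}^0\le p_{GG}^0$, then*

$$\nu_B=\frac1w\ln\frac{1-\mu d+p_{BG}^1(\eta^0-1)}{1-d+p_{BG}^0(\eta^0-1)}\ \ge\ \nu_G=\frac1w\ln\frac{1+p_{GG}^1(\eta^1-1)}{1+p_{GG}^0(\eta^1-1)}. \tag{10}$$

Proof. See Appendix D. □

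The number $\eta^a$ is the factor by which a good rating improves the chance of long survival. Ignoring the future amounts to setting it to 1. Then $\nu_G=0$ and $\nu_B\approx d(1-\mu)/w$ for small $d$, which is the myopic return-on-investment index of [3] with unit default cost.

### 4.2 The logarithmic term and the value of saving

The term $\Gamma$ is needed in simple cases. Take $K$ identical companies with $w=1$, $d=3/4$ and $\mu=1/3$. Let every survivor be equally likely to move to $G$ or $B$, and let $W=K/3$. For $\nu\ge0$,

$$e^{-\lambda(\nu)}=\tfrac12+\tfrac12\max\{\tfrac14,\tfrac34e^{-\nu}\}.$$

Hence $\nu^*=\ln\frac32$, $y(B)=\ln2$ and $y(G)=-\ln\frac32$. For $K\ge2$ we get $n=K$ and $\ell=2$, so $\Lambda^*=\Lambda^R+\frac12\ln K+O(1)$.

In general, the difference $\Lambda^*-\Lambda^R$ is exactly what the institution gains by being allowed to save.

**Proposition 4.2.** *Assume (1), and replace (2) by the requirement that total spending in the first $t$ periods is at most $tW$, for all $t$ and on every path. Then, for every portfolio, $-T^{-1}\ln\sup_\pi s_T^\pi\to\Lambda^R$.*

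Proof. See Appendix D. □

### 4.3 Default costs and attitude to risk

Suppose that a default of company $k$ costs $c_k\geq0$, and that the company is then replaced by one whose rating has distribution $\iota_k$. Let $L_T$ be the total cost over $T$ periods, and let $\gamma>0$. Declare each default fatal with probability $1-e^{-\gamma c_k}$. Then $\mathbb E e^{-\gamma L_T}$ is the probability of no fatal default.

This is the problem of Section 2 with matrices $P_k^a(i,j)+d_k^a(i)e^{-\gamma c_k}\iota_k(j)$, where $d_k^a(i)$ is the default probability. These matrices satisfy (1) with the same $\delta$. By Theorem 3.2, the corresponding gain index policy minimizes the long-run certainty equivalent $-(\gamma T)^{-1}\ln\mathbb Ee^{-\gamma L_T}$ to within $2C/\gamma$, whatever $K$ and the costs are.

This form also shows the limits of our results. The criterion is risk-seeking, and the bound deteriorates as $\gamma\to0$, where expected cost is recovered. In the first-default problem the guarantee is informative when $\Lambda^*$ is large compared with $C$, so that joint survival is a rare event. We have not optimized $C$, and our proof makes it exponential in a power of $1/\delta$. We make no claim for risk-averse criteria.

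## Appendix: Notation

For a rating vector $x$ and an action vector $a$, let

$$Z(x)=\sum_kw_k\mathbf 1_{S_k}(x_k)-W,\qquad V(x,a)=\nu^*\Big(W-\sum_kw_ka_k\Big)+\sum_k\big(y_k(x_k)^+-a_ky_k(x_k)\big).$$

We call $Z$ the *excess demand* and $V$ the *loss*. Company $k$ *deviates* if $a_k\ne\mathbf 1_{S_k}(x_k)$, and $J$ denotes the number of deviating companies. The last sum in $V$ equals the sum of $|y_k(x_k)|$ over these companies. We write $Z_t,V_t,J_t$ for the values in period $t$.

The symbols $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ refer to the system in which $Q_k^a$ replaces $P_k^a$. In Appendices A and B, the letters $c$ and $C$ denote positive constants that depend only on $\delta$ and may change between lines.

We use the Berry–Esseen inequality [18] in the following form.

**(BE)** Suppose that independent variables each lie within 1 of their means, and that their sum has variance $s^2>0$. Then the probability that the sum lies in any given interval differs by at most $2/s$ from the corresponding normal probability.

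## Appendix A: Proof of Proposition 3.1

*Part 1.* We drop the subscript $k$. For $S\subseteq\mathcal N$, let $M^S(i,j)=e^{-\nu wa}P^a(i,j)$ with $a=\mathbf 1_S(i)$, and write its Perron root as $e^{-\lambda^S(\nu)}$. We use the following fact [17]. If $M$ is a positive matrix, $h>0$ and $Mh\ge th$ (or $Mh\le th$), then the Perron root of $M$ is at least (at most) $t$, with equality only if $Mh=th$.

Take $S$ minimizing $\lambda^S(\nu)$, with Perron vector $h$. If (4) failed at some rating, the maximizing actions would define a matrix with a larger root. So (4) has a solution.

Conversely, any solution satisfies $M^Sh\le e^{-\lambda}h$ for all $S$, with equality exactly for the optimal sets. Hence $\lambda=\min_S\lambda^S$, the minimizers are the optimal sets, and $h$ is the Perron vector of each of them. This gives uniqueness.

*Part 2.* By (1), $|g_k|\le\ln(1/\delta)$. For $\nu\ge\delta^{-1}\ln(1/\delta)$ the empty sets are therefore optimal, and $F$ is strictly decreasing. Since $F$ is continuous, it attains its maximum in the stated range.

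For $\nu\ge0$, the right side of (4) lies between $\delta\max h_k$ and $\max h_k$. Consequently, at $\nu^*$,

$$h_k(i)/h_k(j)\ge\delta,\qquad Q_k^a(i,j)\ge\delta^2,\qquad |y_k(i)|\le C. \tag{11}$$

From (4)–(6),

$$P_k^a(i,j)=Q_k^a(i,j)\frac{h_k(i)}{h_k(j)}\exp\big(-\lambda_k+\nu^*w_ka-y_k(i)^++ay_k(i)\big).$$

Multiplying over companies and periods gives, for every policy,

$$s_T^\pi=e^{-T\Lambda^R}\,\tilde{\mathbb E}\Big[\prod_k\frac{h_k(X_k(0))}{h_k(X_k(T))}\ \exp\Big(-\sum_{t<T}V_t\Big)\Big]. \tag{12}$$

The product lies in $[\delta^K,\delta^{-K}]$, and $V_t\ge0$ under (2). Hence $\Lambda^\pi\ge\Lambda^R$.

*Part 3.* Let $S$ be optimal at $\nu^*$, and let $l$ be the left Perron vector of $M^S$ with $l\cdot h=1$. Then $\rho^S(i)=l(i)h(i)$. Differentiating the Perron root gives

$$(\lambda^S)'(\nu^*)=w\rho^S(S). \tag{13}$$

Each $\lambda_k$ is a minimum of finitely many smooth functions, and the right derivative of $F$ at $\nu^*$ is at most 0. By (13), some optimal family $S^-$ has usage at most $W$.

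If $\nu^*>0$, the left derivative gives in the same way an optimal family $S^+$ with usage at least $W$. If $\nu^*=0$, we obtain such a family by funding all dummies.

Pass from $S^-$ to $S^+$ one company at a time. Each step changes the usage by at most 1, so some intermediate family is balanced. □

## Appendix B: Proofs of Theorems 3.2 and 3.3

### B.1 The bound for all policies

Funding dummies does not affect survival, so we may assume that the policy always leaves less than 1 unit unspent. Then $J_t\ge|Z_t|-1$. Any $\ell+1$ deviating companies contribute more than 1 to the loss. Therefore

$$V_t\ge\lfloor J_t/(\ell+1)\rfloor\ge|Z_t|/(\ell+1)-2.$$

Suppose $n\ge1$. Under $\tilde{\mathbb P}$, given the history and actions up to period $t-1$, the variable $Z_t$ is a constant plus a sum of independent terms. By (1) and (11), its variance is at least $\delta^4n/2$. By (BE), it lies in any interval of length 1 with probability at most $C/\sqrt n$.

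The conditional expectation of $e^{-V_t}$ is thus at most $C(\ell+1)/\sqrt n$. It is also at most 1, so it is at most $Ce^{-\Gamma}$. The last bound holds for $n=0$ as well. Apply it for $t=1,\dots,T-1$ in (12), and use $\Gamma\le K$. This proves part 1 of Theorem 3.2.

### B.2 Keeping the demand near the budget

The policy of a conforming list leaves less than 1 unit unspent. If $Z\le0$, it funds every company with $x_k\in S_k$. If $Z>0$, it funds only such companies. In both cases

$$J\le(|Z|+1)/\delta,\qquad V\le C(|Z|+1). \tag{14}$$

Let $\mathcal M$ be a set of at most $\sqrt n$ companies, each with a marked rating $i_k$. Let $H_t$ be the number of $k\in\mathcal M$ with $X_k(t)=i_k$.

**Lemma B.1.** *There are constants $L,n_0,c,C$, depending only on $\delta$, with the following property. If $n\ge n_0$ and $\epsilon\in\{-1,1\}$, then for the policy of any conforming list, any initial state and all $T\ge1$,*

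$$\tilde{\mathbb P}\big(0\le\epsilon Z_t\le\delta H_t+L\ \text{ for }t=1,\dots,T\big)\ \ge\ e^{-CK}\Big(\frac{c(1+|\mathcal M|)}{\sqrt n}\Big)^{T-1}.$$

The difficulty is that conditioning on the value of $Z_t$ distorts the ratings, and the distortions could accumulate. We avoid this by adjusting $Z_t$ only through companies whose ratings are redrawn both now and in the next period. Their present ratings have no effect on their own future.

Proof. *Step 1: redrawing.* Let $\mathcal R$ be the set of split companies, and let $\theta=\delta^2$. For $k\in\mathcal R$, let $U_k$ be uniform on two ratings, one in $S_k$ and one outside it. If $k\in\mathcal M$, let $i_k$ be one of the two. By (11) we can write

$$Q_k^a(i,\cdot)=\theta U_k+(1-\theta)R_k^a(i,\cdot),$$

where $R_k^a$ is a stochastic matrix with entries at least $\theta/2$.

As in the splitting construction of [16], take independent coins $\xi_k(t)$ that equal 1 with probability $\theta$. Draw $X_k(t)$ from $U_k$ if $\xi_k(t)=1$, and through $R_k^a$ otherwise. Let $\mathcal F_t$ contain the ratings up to period $t$ and the coins up to period $t+1$. Given $\mathcal F_t$, the companies move independently, and

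$$\tilde{\mathbb E}[H_{t+1}\mid\mathcal F_t]\ge\theta|\mathcal M|/2. \tag{15}$$

*Step 2: forecasts.* For $k\in\mathcal R$ and $j\ge0$, put

$$f_k^j=w_k\big((Q_k^{S_k})^j\mathbf 1_{S_k}-\rho_k(S_k)\big).$$

Couple two copies of the chain at their first redraw (see [13]). This shows that both the oscillation and the absolute value of $f_k^j$ are at most $(1-\theta)^j$. Moreover,

$$Z_t=\bar z+\sum_{k\in\mathcal R}f_k^0(X_k(t)),\qquad |\bar z|\le1,$$

because the family is balanced. Define

$$\varphi_k^j(i,1)=U_kf_k^j,\qquad\varphi_k^j(i,0)=(R_k^{S_k}f_k^j)(i),\qquad Y_t^j=\sum_{k\in\mathcal R}\varphi_k^j\big(X_k(t),\xi_k(t+1)\big).$$

If company $k$ does not deviate in period $t$, its term in $Y_t^j$ is the mean of $f_k^j(X_k(t+1))$ given $\mathcal F_t$. Also, averaging $\varphi_k^j(i,\cdot)$ over the coin gives $f_k^{j+1}(i)$. Hence

$$\big|\tilde{\mathbb E}[Y_{t+1}^j\mid\mathcal F_t]-Y_t^{j+1}\big|\le(1-\theta)^jJ_t,\qquad \operatorname{Var}(Y_{t+1}^j\mid\mathcal F_t)\le(1-\theta)^{2j}n, \tag{16}$$

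$$\big|\tilde{\mathbb E}[Z_{t+1}\mid\mathcal F_t]-Y_t^0\big|\le J_t+1,\qquad \operatorname{Var}(Z_{t+1}\mid\mathcal F_t)\le n. \tag{17}$$

Put $\alpha=1-\theta/2$ and

$$\|Y_t\|=\sum_{j\ge0}\alpha^{-j}|Y_t^j|.$$

A similar weighted family of forecasts serves as a Lyapunov function in [23]. With $\kappa=2/\theta$, we have $\sum_j((1-\theta)/\alpha)^j\le\kappa$. Thus (16) gives

$$\|Y_{t+1}\|\le\alpha\|Y_t\|+\kappa J_t+\Xi_{t+1},\qquad \Xi_{t+1}\ge0,\qquad\tilde{\mathbb E}[\Xi_{t+1}\mid\mathcal F_t]\le\kappa\sqrt n. \tag{18}$$

*Step 3: constants and good periods.* Define, in this order,

$$p=\frac\theta{16},\qquad A=\kappa^2\Big(\frac2\delta+\frac1p\Big),\qquad A'=A+\frac2\delta+1+p^{-1/2}.$$

Let $b$ be the standard normal density at $4(A'+2)/(\delta\theta)$, and let $L=3/b$. Finally, take $n_0\ge(L+1)^2$ large enough for the two binomial estimates in Step 4.

Let $\mathcal E_t$ be the event that

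1. $\|Y_t\|\le A\sqrt n$;
2. at least $\theta n/2$ companies of $\mathcal R\setminus\mathcal M$ have $\xi_k(t+1)=1$;
3. $0\le\epsilon Z_t\le\delta H_t+L$.

This event depends only on $X(t)$ and $\xi(t+1)$. By (14), condition 3 implies $J_t\le2\sqrt n/\delta$. We claim that whenever conditions 1 and 2 hold and $J_t\le2\sqrt n/\delta$,

$$\tilde{\mathbb P}(\mathcal E_{t+1}\mid\mathcal F_t)\ge\frac{b\delta\theta}4\cdot\frac{1+|\mathcal M|}{\sqrt n}. \tag{19}$$

*Step 4: proof of (19).* Call $k\in\mathcal R\setminus\mathcal M$ *free* if $\xi_k(t+1)=\xi_k(t+2)=1$. Let $\mathcal G$ contain $\mathcal F_t$, the coins $\xi(t+2)$, and the ratings $X_k(t+1)$ of all companies that are not free.

The count $H_{t+1}$ is $\mathcal G$-measurable. So is every $Y_{t+1}^j$, because $\varphi_k^j(i,1)$ does not depend on $i$. Put $\hat Z=\tilde{\mathbb E}[Z_{t+1}\mid\mathcal G]$. Given $\mathcal F_t$, each of the following $\mathcal G$-measurable events has probability at least $1-p$:

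- Condition 1 holds in period $t+1$. This follows from (18) and Markov's inequality, since $\alpha A+\kappa(2/\delta+1/p)=A$.
- $|\hat Z|\le A'\sqrt n$. This follows from (17) and Chebyshev's inequality.
- Condition 2 holds in period $t+1$. The count is binomial with mean at least $\theta(n-\sqrt n)$.
- At least $\theta^2n/4$ companies are free. The count is binomial with mean at least $\theta^2n/2$.

Their intersection $\mathcal B$ has conditional probability at least $1-\theta/4$.

Given $\mathcal G$, the difference $Z_{t+1}-\hat Z$ is a sum of independent symmetric terms $\pm w_k/2$, one for each free company. On $\mathcal B$, its standard deviation $s$ lies between $\delta\theta\sqrt n/4$ and $\sqrt n$.

Condition 3 asks this sum to fall in an interval of length $\delta H_{t+1}+L$. On $\mathcal B$, that interval lies within $(A'+2)\sqrt n$ of zero, where the corresponding normal density is at least $b/s$. By (BE), its probability given $\mathcal G$ is at least

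$$\frac{b(\delta H_{t+1}+L)-2}s\ \ge\ \frac{b\delta(1+H_{t+1})}{\sqrt n}.$$

By (15),

$$\tilde{\mathbb E}\big[(1+H_{t+1})\mathbf 1_{\mathcal B}\mid\mathcal F_t\big]\ge1+\frac{\theta|\mathcal M|}2-\frac\theta4(1+|\mathcal M|)\ge\frac\theta4(1+|\mathcal M|).$$

Together these bounds give (19).

*Step 5: the first period.* Consider an auxiliary start in which $X(0)$ has distribution $\bigotimes_k\rho_k$ and no company deviates in period 0, regardless of the budget. Each $Y_0^j$ is then centred, so $\tilde{\mathbb E}\|Y_0\|\le\kappa\sqrt n$. Conditions 1 and 2 hold with probability at least $1-2p$. By (19), $\mathcal E_1$ has probability at least $c/\sqrt n$ under this start.

Under the true start, every value of $X(1)$ has probability at least $\delta^{2K}$. Under both starts, $\xi(2)$ is independent of $X(1)$. Hence

$$\tilde{\mathbb P}(\mathcal E_1)\ge\delta^{2K}c/\sqrt n\ge e^{-CK}.$$

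Iterating (19) completes the proof. □

### B.3 Proof of Theorem 3.3

If $n<n_0$, then $|Z|\le n_0+1$ in every state. By (14), $V_t\le C$, and (12) gives the result.

Otherwise, apply Lemma B.1 with $\mathcal M=\emptyset$. On the event of the lemma, (14) gives $V_t\le C$ for $t\ge1$, and $V_0\le CK$. By (12), $\Lambda^\pi\le\Lambda^R+\frac12\ln n+C$.

It remains to show that a list ordered by Whittle indices conforms to some balanced family. Its initial segment $\{\nu_{k,i}>\nu^*\}$ is optimal at $\nu^*$ and at all slightly larger prices. By (13), its usage is at most $W$.

The segment $\{\nu_{k,i}\ge\nu^*\}$ has usage at least $W$. For $\nu^*>0$ this follows from the same argument with slightly smaller prices. For $\nu^*=0$ it holds because the segment contains the dummies.

Every initial segment between these two is optimal at $\nu^*$, and consecutive ones differ in a single company. One of them is therefore balanced. □

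### B.4 Proof of Theorem 3.2, part 2

The case $n<n_0$ is handled as in B.3, so let $n\ge n_0$.

We first show that the action $a^{\rm gain}$ of the gain index policy nearly minimizes the loss. It funds no pair of negative index, because the dummies come earlier and suffice to fill the budget. Let $q$ be the positive part of the index of the first company that does not fit. Funded companies have index at least $q$, and the others have index at most $q$. For every feasible $a$,

$$\sum_ka_kg_k\le\sum_k(g_k-qw_k)^++qW=\sum_ka_k^{\rm gain}g_k+q\Big(W-\sum_kw_ka_k^{\rm gain}\Big)\le\sum_ka_k^{\rm gain}g_k+C.$$

Since $V(x,a)+\sum_ka_kg_k(x_k)$ does not depend on $a$, it follows that

$$V(x,a^{\rm gain})\le V(x,a)+C. \tag{20}$$

Take $\ell$ companies with $\sum u_k\le1$, and mark in each a rating that attains $u_k$. Either at least half of the marks lie in their sets $S_k$, and we put $\epsilon=1$, or at least half lie outside, and we put $\epsilon=-1$. Let $\mathcal M$ consist of $\min\{\lceil\ell/2\rceil,\lfloor\sqrt n\rfloor\}$ companies from that half. Then

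$$(1+|\mathcal M|)/\sqrt n\ge e^{-\Gamma}/2.$$

Suppose that $0\le\epsilon Z_t\le\delta H_t+L$. We construct a feasible action of bounded loss, starting from the action with no deviations.

If $\epsilon=1$, withdraw funding one company at a time until (2) holds, beginning with the $H_t$ companies at their marked ratings. At most $L/\delta+1$ other companies are affected, and less than 1 unit is left unspent.

If $\epsilon=-1$, add the $H_t$ companies at their marked ratings for as long as they fit. At most $L$ units are left unspent.

In both cases the companies at their marked ratings contribute at most 1 to the loss, so the total loss is at most $C$. By (20), the gain index policy also has $V_t\le C$. Combining this with $V_0\le CK$, Lemma B.1 and (12) proves part 2. □

## Appendix C: Proof of Theorem 3.4

Constants in this appendix may depend on the fixed portfolio and on the auxiliary functions, but not on $r$. The Perron–Frobenius arguments of Appendix A apply to irreducible rate matrices, and (12) holds with $\int_0^TV_t\,dt$ in place of the sum. So $\Lambda^\pi-r\Lambda^R$ is the decay rate of $\tilde{\mathbb E}\exp(-\int_0^TV_t\,dt)$. Using the dummies, we may assume that exactly $rW$ companies are always funded.

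Here $i,j,l$ denote company–rating pairs of the fixed portfolio. Let $z_i\in\{0,1\}$ indicate membership of the sets $S_k$. Let $q_{ij}$ be the twisted rates under the actions $z_i$, with generator $Q$ and stationary probabilities $\rho_i$. Put $m_{ij}=\rho_iq_{ij}$ for $i\ne j$.

Since there are no ties, $\nu^*>0$ and $F$ is differentiable at $\nu^*$. Writing $e_i$ for unit vectors, we therefore have

$$\sum_i\rho_iz_i=W,\qquad\sum_{i,j}m_{ij}(e_j-e_i)=0,\qquad\sum_{i,j}m_{ij}(z_j-z_i)^2=\sigma^2. \tag{21}$$

Let $N_i$ be the number of copies at pair $i$, and let $Z(N)=\sum_iz_iN_i-rW$. Put $\omega=r^{1/3}$ and $x=Z(N)/\omega$. Fix $\varepsilon\in(0,1)$.

### C.1 Upper bound for the gain index policy

Under this policy, $N$ is an irreducible Markov chain with some rates $A(N,N')$. Suppose that a probability distribution $\mu$ is stationary for modified rates $A\,t$, where $t=t(N,N')>0$. Then

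$$\Lambda^{\rm gain}-r\Lambda^R\le\sum_N\mu(N)\Big[V(N)+\sum_{N'}A(N,N')(t\ln t-t+1)\Big]. \tag{22}$$

This is the easy half of the variational formula of [6]. To verify it, let $e^U$ be the positive eigenvector. The left side equals $V-\sum_{N'}A(e^{\Delta U}-1)$ at every $N$, where $\Delta U=U(N')-U(N)$. Use $t\Delta U-(e^{\Delta U}-1)\le t\ln t-t+1$ and average over $\mu$.

Choose a smooth $f>0$, exponential outside a compact interval, with $\int f^2=1$ and with energy in (9) at most $E_0+\varepsilon$. For integer vectors $N$, put

$$\Phi(N)=f(Z(N)/\omega)^2,\qquad G(N)=\Phi(N)\min\big\{1,(2-r^{-3/5}\|N-r\rho\|_\infty)^+\big\}.$$

Let $\Pi$ be the product of multinomial distributions with mean $r\rho$, and take $\mu$ proportional to $\Pi\Phi$.

The chains need not be reversible, so a correction is required to make $\mu$ stationary. Set

$$c_{ij}=\frac{z_i+z_j}2,\qquad c'_{ij}=\frac{z_j-z_i}{\sigma^2},\qquad\beta_i=\frac1{\rho_i}\sum_j(m_{ij}c_{ij}-m_{ji}c_{ji}),$$

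and define $\beta'$ from $c'$ in the same way. By (21),

$$\sum_i\rho_i\beta_i=\sum_i\rho_i\beta_i'=\sum_i\rho_i\beta_iz_i=0,\qquad\sum_i\rho_i\beta_i'z_i=-1. \tag{23}$$

Give the jump $N\to N-e_i+e_j$ the modified rate $N_iq_{ij}\Psi_{ij}(N-e_i)/\Phi(N)$, where

$$\Psi_{ij}(N')=\Phi(N')+\frac1r\sum_lN_l'\,(c_{ij}\beta_l'-c_{ij}'\beta_l)\,G(N'-e_l).$$

We have $\Pi(N-e_i+e_j)(N_j+1)=\Pi(N)N_i\rho_j/\rho_i$. The net flow out of $N$ is therefore proportional to

$$\sum_i\frac{N_i}{\rho_i}\sum_j\big(m_{ij}\Psi_{ij}-m_{ji}\Psi_{ji}\big)(N-e_i)=\frac1r\sum_{i,l}N_i(N_l-\mathbf 1_{l=i})(\beta_i\beta_l'-\beta_i'\beta_l)\,G(N-e_i-e_l).$$

The last sum is zero by antisymmetry in $i$ and $l$. By (23), $\Psi_{ij}(N-e_i)/\Phi(N)=1+O(1/\omega)$ uniformly in $N$. For large $r$, the modified rates are thus positive on the same jumps as $A$, and $\mu$ is stationary for them.

Call $N$ *central* if $\|N-r\rho\|_\infty\le r^{3/5}-2$. For central $N$, Taylor's formula and (23) give

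$$\frac{\Psi_{ij}(N-e_i)}{\Phi(N)}=1+\frac{z_j-z_i}\omega\,\frac{f'(x)}{f(x)}+O(r^{-2/5}).$$

At a central $N$, exactly $|Z|=O(r^{3/5})$ companies deviate. They are all at a pair attaining $v_+$ if $Z>0$, or $v_-$ if $Z<0$. Hence $V=\omega v(x)$, and the true jump rates are $N_iq_{ij}(1+O(r^{-2/5}))$. The bracket in (22) therefore equals, uniformly over central $N$,

$$\omega\Big[v(x)+\frac{\sigma^2}2\frac{f'(x)^2}{f(x)^2}\Big]+o(\omega).$$

Elsewhere the bracket is $O(r)$, because both actions allow the same transitions.

Under $\Pi$, the variable $Z$ is a centred sum of independent Bernoulli variables, with variance proportional to $r$. By the local limit theorem, $\sqrt r\,\Pi(Z=s)$ is bounded, and converges to a positive constant uniformly over integers $s=O(\omega)$. It follows that the distribution of $x$ under $\mu$ converges to the density $f^2$, together with its first absolute moment. By Hoeffding's inequality, the non-central vectors have $\mu$-probability $O(\sqrt r\,e^{-cr^{1/5}})$.

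The right side of (22) is thus at most $(E_0+\varepsilon+o(1))\omega$.

### C.2 Lower bound for all policies

Choose a smooth potential $0\le v_\varepsilon\le(1-\varepsilon)v$ that equals a large constant outside a compact interval. We can do this so that its ground-state energy $E_\varepsilon$ tends to $E_0$ as $\varepsilon\to0$. The ground state $e^\psi$ is exponential outside that interval. Hence the derivatives of $\psi$ are bounded, and

$$\tfrac12\sigma^2(\psi''+\psi'^2)\le(1-\varepsilon)v-E_\varepsilon. \tag{24}$$

Put $\zeta=(N-r\rho)/\omega^2$. This vector sums to zero over the ratings of each company. On such vectors $Q$ is stable, so there is an inner product with $\langle\zeta,\zeta Q\rangle\le-c_0\|\zeta\|^2$ for some $c_0>0$. For parameters $\kappa,R>0$, define

$$\Omega(\zeta)=\kappa R\sqrt{R^2+\|\zeta\|^2}.$$

Write $\Omega'[\cdot]$ for its differential at $\zeta$, and put

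$$H(\zeta)=\Omega'[\zeta Q]+\tfrac12\sum_{i,j}m_{ij}\,\Omega'[e_j-e_i]^2,\qquad b(\zeta)=\zeta Qz+\sum_{i,j}m_{ij}(z_j-z_i)\,\Omega'[e_j-e_i].$$

Fix $\kappa$ small enough. Then, for every $R$,

$$H(\zeta)\le-\frac{c_0\kappa R\|\zeta\|^2}{2\sqrt{R^2+\|\zeta\|^2}},\qquad|b(\zeta)|\le C_1\|\zeta\|,$$

with $C_1$ independent of $R$. We can therefore fix $R$ so large that

$$H(\zeta)+\|\psi'\|_\infty|b(\zeta)|\le-\|\zeta\|\qquad\text{whenever }\|\zeta\|\ge R. \tag{25}$$

Let $\chi_M$ be a smooth odd function that is the identity on $[-M,M]$ and is constant on $[M+2,\infty)$, with $0\le\chi_M'\le1$ and $|\chi_M''|\le1$. Put $\tilde b=\chi_{C_1R}(b)$, so that $\tilde b=b$ when $\|\zeta\|\le R$. Define

$$u(x,\zeta)=\psi(x)-\tilde b(\zeta)\chi_M(x)/\sigma^2,\qquad U=u(x,\zeta)+\omega\,\Omega(\zeta).$$

A jump from $i$ to $j$ changes $U$ by

$$\frac1\omega\Big(u_x(z_j-z_i)+\Omega'[e_j-e_i]\Big)+\frac1{\omega^2}\Big(\tfrac12u_{xx}(z_j-z_i)^2+u_\zeta[e_j-e_i]\Big)+O(\omega^{-3}).$$

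This is $O(1/\omega)$ uniformly. Let $\mathcal L^0$ be the generator when no company deviates. Its rates are $\omega^3m_{ij}+\omega^2\zeta_iq_{ij}$. By (21),

$$e^{-U}\mathcal L^0e^U=\omega\,\mathcal H+O(1+\|\zeta\|),\qquad \mathcal H=\tfrac12\sigma^2(u_{xx}+u_x^2)+bu_x+H. \tag{26}$$

We claim that, for a suitable $M$,

$$\mathcal H\le(1-\varepsilon)v(x)-E_\varepsilon-\|\zeta\|\mathbf 1_{\|\zeta\|\ge R}. \tag{27}$$

For $|x|\le M$, substitution gives

$$\mathcal H=\tfrac12\sigma^2(\psi''+\psi'^2)+(b-\tilde b)\psi'+\frac{\tilde b^2-2b\tilde b}{2\sigma^2}+H.$$

The fraction is nonpositive, $|b-\tilde b|\le|b|$ and $H\le0$. So (27) follows from (24) and (25).

For $|x|>M$, use $b\tilde b\chi_M'\ge0$ and (25). These give $\mathcal H\le C_2-\|\zeta\|\mathbf 1_{\|\zeta\|\ge R}$, with $C_2$ independent of $M$. Since $v(x)\to\infty$ as $|x|\to\infty$, a large $M$ gives (27) here too.

For large $r$, (26) and (27) yield

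$$e^{-U}\mathcal L^0e^U\le(1-\varepsilon)\omega v(x)-\omega E_\varepsilon+O(1).$$

Now take any action, with generator $\mathcal L^a$ and $J$ deviating companies. Its loss satisfies both $V\ge\omega v(x)$ and $V\ge J\min(v_+,v_-)$. Replacing $\mathcal L^0$ by $\mathcal L^a$ changes the left side by $O(J/\omega)$, which is at most $\varepsilon V$ for large $r$. Hence, in every state and for every action,

$$e^{-U}\mathcal L^ae^U-V\le-\omega E_\varepsilon+C_3.$$

Under every policy, the process $\exp\big(U_t-\int_0^tV_s\,ds+(\omega E_\varepsilon-C_3)t\big)$ is therefore a supermartingale. Since $U$ is bounded for fixed $r$, we obtain $\Lambda^\pi\ge r\Lambda^R+\omega E_\varepsilon-C_3$. Letting $\varepsilon\to0$ in C.1 and C.2 proves the theorem. □

## Appendix D: Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Let $h^a$ be the Perron vector of $P^a$, and let $I^a(i)$ be the ratio (7) computed with $h^a$. Never funding is optimal exactly for $\nu\ge\nu^0=\max_iI^0(i)$. Always funding is optimal exactly for $\nu\le\nu^1=\min_iI^1(i)$. The difference $\lambda^{\mathcal N}-\lambda^\emptyset$ is strictly increasing in $\nu$, so $\nu^1\le\nu^0$.

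If $\nu^1=\nu^0$, both ratings have this index. Otherwise, at each price in $(\nu^1,\nu^0)$ the two net gains are nonzero and have opposite signs, so exactly one singleton is optimal. The prices at which a given set is optimal form a closed set. Hence the same singleton $\{i\}$ is optimal on all of $[\nu^1,\nu^0]$. Rating $i$ has index $\nu^0=I^0(i)$, and the other rating $j$ has index $\nu^1=I^1(j)$. This proves indexability.

In the model of [3], $h^a=(\eta^a,1)$. Here $\eta^a>1$, because the row of $G$ sums to 1 while the Perron root is below 1. For $h=(\eta,1)$,

$$e^{g(B)}=1+\frac{(1-\mu)d+(p_{BG}^1-p_{BG}^0)(\eta-1)}{1-d+p_{BG}^0(\eta-1)},\qquad e^{g(G)}=1+\frac{(p_{GG}^1-p_{GG}^0)(\eta-1)}{1+p_{GG}^0(\eta-1)}.$$

The stated conditions give $g(B)>g(G)$ for $\eta>1$. Thus $i=B$, and (10) follows. □

*Proof of Proposition 4.2.* Identity (12) holds for arbitrary actions. The sum $\sum_{t<T}V_t$ equals $\nu^*$ times the money left after $T$ periods, plus nonnegative terms. Hence $s_T^\pi\le\delta^{-K}e^{-T\Lambda^R}$ under the new constraint.

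For the converse, fund nobody during the first $\lceil T^{2/3}\rceil$ periods. Then use the family $S^-$ of Appendix A, followed by $S^+$, dividing the remaining periods so that the average usage is $W+O(1/T)$. Stop funding if the money ever runs short.

Without this stopping rule, the ratings in each phase form a fixed finite irreducible chain under $\tilde{\mathbb P}$. By the functional central limit theorem, cumulative spending stays within $O(\sqrt T)$ of its linear trend with probability at least $1/2$.

For large $T$, on this event the initial savings prevent any shortage, and $O(T^{2/3})$ is left at the end. Both families are optimal at $\nu^*$, so $\sum_{t<T}V_t=O(T^{2/3})$. By (12), $\ln s_T^\pi\ge-T\Lambda^R-O(T^{2/3})$. □
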